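\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\med}[1]{\langle #1\rangle}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bq}{\bar q}
\newcommand{\D}{\mathcal D}
\newcommand{\Sm}{\mathop{\mathsf S}\nolimits}
\DeclareMathOperator{\sech}{sech}

\title{Uniqueness of the Gibbs state above the Almeida-Thouless line
for spin glasses of large finite range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the Gaussian Ising spin glass on $\Z^d$ in a nonzero uniform field.
The variances of the couplings are given by $\varphi*\varphi$, where
$\varphi$ is a regular probability kernel of finite range $R$. Take any
temperature and field strictly on the stable side of the mean field
Almeida-Thouless line. We prove that, for $R$ sufficiently large but fixed,
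there is almost surely exactly one Gibbs state. Boundary conditions may depend
on the couplings, and their largest influence has a stretched exponential
bound in mean. Under the same assumptions, a weak quadratic coupling between
two replicas does not change the free energy. The proof turns the quadratic
replica coupling of Guerra and Toninelli into a local inequality, by giving
every point of the lattice its own interpolation time. The same local times
allow us to cut the system along a surface, and an entropy estimate across the
cut controls all boundary conditions at once.
\end{abstract}

\section{Introduction}

Spin glasses of large finite range lie between the model of Edwards and
Anderson \cite{EA} and the mean field model of Sherrington and Kirkpatrick
\cite{SK}. We consider them in an external field, in the region where de
Almeida and Thouless \cite{AT} found the replica symmetric solution to be
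stable. For the mean field model this region is now understood. Replica
symmetry fails beyond the Almeida-Thouless line \cite{To}, and Lopatto \cite{L}
has shown that it holds up to the line; see \cite{KN} for quantitative bounds.
Whether a transition in a field survives in finite dimension is a long
standing controversy. One expects at least that no coexistence of phases occurs
on the stable side, when the range is large. This is what we prove.

Earlier rigorous work on lattice models is of three kinds. Percolation and
expansion methods give uniqueness of the Gibbs state at high temperature or in
a strong field \cite{N,DKP}. They use the absolute values of the couplings,
whose sum at a site grows like $R^{d/2}$, and so they cover no fixed
temperature and field when the range $R$ is large. Fr\"ohlich and Zegarlinski
\cite{FZ} exploit the random signs, at sufficiently high temperature and for
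boundary conditions chosen independently of the couplings. The latter
restriction matters: in models of infinite range, such weak uniqueness can
coexist with further Gibbs states \cite{GNS}. Finally, the free energy is known
to approach the mean field one when the range \cite{GTK,FT} or the dimension
(see \cite{MMP} and its references) tends to infinity, and \cite{FT} also
studies local overlaps in this limit. These limit theorems do not determine the
Gibbs states at a finite range.

Our starting point is the method of Guerra and Toninelli \cite{GT}. They move
along trajectories on which the interaction is traded for a Gaussian field,
while the replica symmetric overlap $\bq$ stays constant. A sum rule expresses
the deviation from the replica symmetric free energy through
$(q_{12}-\bq)^2$. Coupling two replicas by this same quantity closes the
estimate. The method works in a part of the stable region, and they ask whether
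it can reach the Almeida-Thouless line.

We give every point of the lattice its own time along these trajectories, and
obtain a local form of the quadratic coupling inequality. It holds throughout
the open stable region in a nonzero field, and its boundary term is itself
quadratic in the overlap fluctuations. Local times also allow us to switch off
the interaction on a closed surface without ever leaving the stable region. We
show that the relative entropy which a boundary condition transmits through the
surface is bounded by a count of local defects on it. In turn, the defects on
many disjoint surfaces are bounded by the entropy available outside. Thus the
entropy contracts as one moves inwards. The outcome is uniqueness among all
Gibbs states, for Gaussian couplings whose variance profile is a convolution
square. The required range depends on the dimension, the temperature and the
field.

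Several tools are borrowed. The interpolation in Section 3 is a local version
of Talagrand's two replica bound \cite{T2}, and the one site estimate uses an
inequality of Lopatto \cite{L}. The first order cavity calculation in Section 5
is the classical one \cite[Chapter 1]{T1}. Transporting a Gibbs measure along a
path of Hamiltonians by locally reversible resampling is an idea found in
\cite{MKS}, and the comparison of forward and backward paths is that of Crooks
\cite{C}. Finite size criteria for uniqueness go back to \cite{DS}.

Section 2 defines the model, states the two main theorems, and introduces the
local trajectories. Section 3 contains the quadratic coupling inequality, and
Section 4 deduces the concentration of local overlaps. In Section 5 we show
that a thermalized boundary is forgotten to every order in $1/R$. Section 6
passes to arbitrary boundary conditions in one large box, and Section 7 to the
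infinite volume. Section 8 lists what remains open.

\section{The finite range model and its local trajectories}

The spins $\sigma_x=\pm1$ sit on $\Z^d$, $d\ge1$, and $|x|$ is the maximum
norm. Fix a constant $A$. For an integer $R$ put $N=R^d$. A kernel of range $R$
is an even function $\varphi\ge0$, vanishing for $|x|>R$, such that
\begin{equation}\label{kernel}
\sum_x\varphi(x)=1,\qquad \varphi\le\frac AN,\qquad
\sum_x|\varphi(x+e)-\varphi(x)|\le\frac AR
\end{equation}
for each coordinate unit vector $e$. The uniform distribution on
$\{|x|\le R\}$ is an example. The couplings $J_{xy}$ are independent centered
Gaussian variables of variance $(\varphi*\varphi)(x-y)$, and the formal
Boltzmann factor is
\begin{equation}\label{model}
\exp\Big(\beta\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y+h\sum_x\sigma_x\Big).
\end{equation}
The inverse temperature is absorbed in $h$, and by symmetry we take $h>0$. We
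write $E$ for the disorder average and $\omega_L^\tau$ for the Gibbs measure in
$\Lambda_L=\{|x|\le L\}$ with boundary condition $\tau$. The total variation
distance between the marginals of $\mu$ and $\nu$ on a set $X$ is
$\|\mu-\nu\|_X\in[0,1]$.

Let $\gamma$ be a standard Gaussian variable. The equation
\[
\bq=E\tanh^2Y,\qquad Y=h+\beta\sqrt{\bq}\,\gamma,
\]
has a unique solution \cite[Proposition 1.3.8]{T1}, which is therefore
continuous in $(\beta,h)$. The stable region is defined by
\begin{equation}\label{AT}
\alpha=\beta^2E\sech^4Y<1 .
\end{equation}
Throughout, $\mathcal K$ is a compact set of pairs $\beta>0$, $h>0$ satisfying
(\ref{AT}).

\begin{theorem}\label{main}
There is $R_0=R_0(d,A,\mathcal K)$ such that, for $R\ge R_0$, for every kernel
of range $R$ and every $(\beta,h)\in\mathcal K$,
\begin{equation}\label{mix}
E\sup_{\tau,\tau'}\|\omega_{5L}^\tau-\omega_{5L}^{\tau'}\|_{\Lambda_L}
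\le C_R\,e^{-L^{1/3}},\qquad L\ge1,
\end{equation}
with $C_R$ independent of $L$. In particular, the model (\ref{model}) has
almost surely exactly one Gibbs state.
\end{theorem}

\begin{theorem}\label{stable}
Under the same assumptions, let $\omega$ be the Gibbs state, $\Omega$ its
replicated version, $q_{EA}=E\,\omega(\sigma_0)^2$, and
$q_L=|\Lambda_L|^{-1}\sum_{x\in\Lambda_L}\sigma^1_x\sigma^2_x$. There is
$\lambda_c>0$, which may depend on $R$, such that for $0\le\lambda\le\lambda_c$
\[
\lim_{L\to\infty}\frac1{|\Lambda_L|}E\log
\Omega\big(\exp\lambda|\Lambda_L|(q_L-q_{EA})^2\big)=0 .
\]
Moreover $q_{EA}\to\bq$ as $R\to\infty$.
\end{theorem}

From now on $R$ is large. Unless stated otherwise, constants $c,C$ depend only
on $d,A,\mathcal K$. The notation $X\lesssim X'$ means $X\le(\log R)^CX'$.
Boxes are measured in units of the range,
\[
B(z,n)=\{x:|x-z|\le nR\}.
\]

We first write the interaction as a sum of small mean field models. To each
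$z\in\Z^d$ attach independent standard Gaussian variables
$g^z=(g^z_{xy},g^z_x)_{x,y\in B(z,1)}$, and put
\[
K_z(\sigma)=\frac1{\sqrt2}\sum_{x,y}\sqrt{\varphi(x-z)\varphi(y-z)}\,
g^z_{xy}\sigma_x\sigma_y,\qquad
F_z(\sigma)=\sum_x\sqrt{\varphi(x-z)}\,g^z_x\sigma_x .
\]
For two replicas $a,b$, define the local overlap and its fluctuation by
\[
q_{ab}(z)=\sum_x\varphi(x-z)\sigma^a_x\sigma^b_x,\qquad
\xi_{ab}(z)=q_{ab}(z)-\bq .
\]
By (\ref{kernel}), they are $(dA/R)$-Lipschitz in $z$. The covariances of $K_z$
and $F_z$ are $\frac12q_{12}(z)^2$ and $q_{12}(z)$.

A \emph{profile} is any nonrandom family $t=(t_z)$ with $0\le t_z\le\beta^2$.
It defines the Boltzmann factor $\exp(\sum_zU_z+h\sum_x\sigma_x)$, where
\begin{equation}\label{U}
U_z=\sqrt{t_z}\,K_z+\sqrt{(\beta^2-t_z)\bq}\,F_z .
\end{equation}
The profile $t\equiv\beta^2$ gives (\ref{model}), up to a factor independent of
the spins. Each $t_z$ moves along a trajectory of \cite{GT}. All our estimates
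are uniform in the profile.

A \emph{state of depth $n$ at $o$} is a probability measure on the spins of a
finite set containing $B(o,n+1)$, of the form
\[
\omega(\sigma)=Z^{-1}W(\sigma)
\exp\Big(\sum_{z\in B(o,n)}U_z(\sigma)+h\sum_x\sigma_x\Big).
\]
Here $W\ge0$ does not involve the spins in $B(o,n-1)$, and is independent of
the $g^z$ with $z\in B(o,n)$. Otherwise $W$ is arbitrary, and by conditioning
we may treat it as nonrandom. Such a state is also a state of depth $n'$ at
$o'$ whenever $B(o',n')\subset B(o,n)$. We write $\Omega$ for the product of
copies of $\omega$, and $\med{\cdot}=E\,\Omega(\cdot)$.

For fixed $W$, Gaussian integration by parts gives the local sum rule
\begin{equation}\label{sumrule}
\frac{\partial\Psi}{\partial t_z}=-\frac14\med{\xi_{12}(z)^2},\qquad
\Psi(t)=E\log Z-\frac{(1-\bq)^2}4\sum_{z\in B(o,n)}t_z .
\end{equation}
Hence $\Psi$ is nonincreasing in every $t_z$. For a box $B\subset B(o,n)$, the
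deviation from replica symmetry in $B$ is measured by
\[
D_B(t)=\Psi(t1_{B^c})-\Psi(t)\ge0 .
\]

\section{Quadratic coupling in a box}

We begin with a single site. Let $0\le b_0\le2\beta^2\bq$ and $b_\pm\ge0$, with
$b_++b_-\le\beta^2$, and write $|b|=b_0+b_++b_-$. Let $Y_1,Y_2$ be jointly
Gaussian, each distributed as $Y$, with covariance $\beta^2\bq-b_0$. Put
$X_{1,2}=Y_{1,2}+\sqrt{b_+}\gamma_+\pm\sqrt{b_-}\gamma_-$, and let $E'$ be the
average over the independent standard Gaussian variables $\gamma_\pm$. Define
\[
\Theta(p)=E\log E'\Big(\sum_{\sigma^1,\sigma^2=\pm1}
e^{\sigma^1X_1+\sigma^2X_2+p(\sigma^1\sigma^2-\bq)}\Big)^{1/2}
-E\log(2\cosh Y)-\frac{b_++b_-}2,
\]
and set $\Delta=-\Theta(0)$, $f=2\Theta'(0)$. The Schwarz inequality gives
$\Delta\ge0$. Also $\Theta''$ is at most one half of a mean variance of
$\sigma^1\sigma^2$, so that
\begin{equation}\label{taylor}
\Theta(p)\le-\Delta+\tfrac12pf+\tfrac14p^2 .
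\end{equation}

\begin{lemma}\label{site}
There are $\theta_0<1$ and $C_0$ such that
$f^2\le\theta_0\beta^{-4}|b|^2+C_0\Delta$.
\end{lemma}

\begin{proof}
Explicitly,
\[
f=E\,\frac{E'\big(\sqrt{\cosh X_1\cosh X_2}\,\tanh X_1\tanh X_2\big)}
{E'\sqrt{\cosh X_1\cosh X_2}}-\bq .
\]
Both $f$ and $\Delta$ vanish at $b=0$. By Gaussian integration by parts they
are differentiable in $b$ up to the boundary, with derivatives jointly
continuous in $(b,\beta,h)$.

On the $b_0$ axis,
$|\partial f/\partial b_0|=E\sech^2Y_1\sech^2Y_2\le\alpha\beta^{-2}$. On the
$b_+$ axis, with $X=Y+\sqrt{b_+}\gamma_+$,
\[
f=1-\bq-e^{-b_+/2}E\frac{\sech X}{\cosh Y},\qquad
\frac{\partial f}{\partial b_+}=e^{-b_+/2}E\frac{\sech^3X}{\cosh Y}>0 .
\]
This derivative is less than $\beta^{-2}$, by the following argument from
\cite{L}. If $\beta^2(1-\bq)\le1$, it is less than $1-\bq-f\le\beta^{-2}$.
Suppose instead that $\beta^2(1-\bq)>1$, and put $x_0=\beta^2\bq$. Then
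$h<x_0$. Indeed $h\ge x_0$ would give
\[
1-\bq\le E\sech^2(x_0+\sqrt{x_0}\gamma)\le(1+x_0)^{-1},
\]
that is $\beta^2(1-\bq)\le1$. The second inequality compares the best estimate
and the best linear estimate of a random sign in Gaussian noise. The
symmetrized density of $Y$, divided by $\cosh$, is thus an even function
$u(x)\propto e^{-x^2/2x_0}\cosh(hx/x_0)/\cosh x$ which decreases for $x>0$, as
does $v=\sech^3$. Integrating $(u(x)-u(y))(v(x)-v(y))\ge0$ against the heat
kernel gives $E(\sech^3X/\cosh Y)\le E\sech^4Y<\beta^{-2}$.

By compactness, there is $\alpha_1<1$ with $|f|\le\alpha_1\beta^{-2}|b|$ on
these two axes. Fix $\alpha_1<\alpha_2<1$ and put $\theta_0=\alpha_2^2$. For
$|b|$ below a small constant we then have
$|f|\le\alpha_2\beta^{-2}|b|+Cb_-$. At the origin
$\partial\Delta/\partial b_-=\bq/2>0$. Since $\Delta\ge0$ for $b_-=0$, we get
$\Delta\ge cb_-$ near the origin, and the claim holds there.

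Off the two axes $\Delta>0$. In fact $\Delta=0$ forces $\cosh X_1/\cosh X_2$ to
be independent of $\gamma_\pm$. If $b_+>0$ this implies $Y_1=Y_2$, hence
$b_0=0$. If $b_->0$ it implies $Y_1=-Y_2$, which is impossible for $h>0$.
Outside the neighborhood of the origin just treated, the set where
$|f|\ge\alpha_2\beta^{-2}|b|$ is compact and misses the two axes. So $\Delta$
is bounded below on it by a positive constant, and the proof is complete.
\end{proof}

Consider now a state of depth $r$ at $o$. We let $\tau$ stand either for the
configuration outside $B(o,r-1)$, or for the empty configuration. Its
probability is $\omega(\tau)$, the conditional measure is $\omega^\tau$, and
$\Omega^\tau$ is the product of copies of $\omega^\tau$. With the first choice,
the replicas share a thermalized boundary. With the second, they are
independent. Put
\[
S_n=S_n(y)=\sum_{z\in B(y,n)}\xi_{12}(z)^2 .
\]

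\begin{theorem}\label{coupling}
There are $\lambda>0$ and $\theta<1$ such that, for every state of depth $r$ at
$o$, every box $B=B(y,n)\subset B(o,r)$ with $n\ge3$, and either choice of
$\tau$,
\begin{equation}\label{qc}
E\log\sum_\tau\omega(\tau)\,
\Omega^\tau\big(e^{\lambda(S_{n-2}-\theta S_n)}\big)^{1/2}
\le D_B(t)+Cr^dNR^{-1/5}.
\end{equation}
\end{theorem}

\begin{proof}
Divide $B$ into cells of side of order $\sqrt R$. Consider the functions
$u:B\to[-1,1]\cap R^{-1/2}\Z$ which are constant on cells. The logarithm of
their number is at most $Cr^dR^{d/2}\log R$. We can partition the pairs of
configurations into sets $\mathcal E_u$ on which
$|q_{12}(z)-u_z|\le CR^{-1/2}$ for all $z\in B$. We discard the sets of zero
weight. Let $Z_\tau(u)$ be the partition function of the pairs in
$\mathcal E_u$ which both extend $\tau$. Then
\[
X_u:=\log\sum_\tau\omega(\tau)\Omega^\tau(\mathcal E_u)^{1/2}
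=\log\sum_\tau Z_\tau(u)^{1/2}-\log Z .
\]
The square root has removed the normalization of $\omega^\tau$. Put
$v_z=u_z-\bq$ and $B^-=B(y,n-2)$. We shall prove that
\begin{equation}\label{Xu}
EX_u\le D_B(t)-\frac\lambda2\Big(\sum_{B^-}v_z^2-\theta\sum_Bv_z^2\Big)
+C|B|R^{-1/2}.
\end{equation}
Each $X_u$ is a $C(r^dN)^{1/2}$-Lipschitz function of the Gaussian variables.
By Gaussian concentration, exchanging $E$ with the maximum over $u$ costs at
most $Cr^dNR^{-d/4}\sqrt{\log R}$. Since the square root is subadditive,
(\ref{qc}) follows from (\ref{Xu}).

Let $c_z$ be the point of $[-\bq,\bq]$ nearest to $u_z$. Put $e_z=u_z-c_z$ and
\[
Q_z=\begin{pmatrix}\bq&c_z\\c_z&\bq\end{pmatrix},\qquad
Q'_z=\begin{pmatrix}|e_z|&e_z\\e_z&|e_z|\end{pmatrix}.
\]
Define $(G^1_z,G^2_z)$ like $F_z$, with each $g^z_x$ replaced by a new
independent Gaussian pair of covariance $Q_z$. Define $(G'^1_z,G'^2_z)$ in the
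same way from $Q'_z$, and let $E'$ be the average over these primed fields. For
$z\in B$ and replica $i=1,2$, replace $K_z(\sigma^i)$ in $Z_\tau(u)$ by
\[
\sqrt s\,K_z(\sigma^i)+\sqrt{1-s}\,(G^i_z+G'^i_z)(\sigma^i),
\]
and call the result $Z_{\tau,s}(u)$. We interpolate with
$\psi(s)=E\log E'\sum_\tau Z_{\tau,s}(u)^{1/2}$.

For two pairs of configurations, let $\mathbf q_z$ be the $2\times2$ matrix of
their mutual overlaps at $z$. The $s$ derivatives of the covariance of the
unprimed terms, and of all terms, are
\[
\Xi_0=\frac12\sum_Bt_z\big(|\mathbf q_z-Q_z|^2-|Q_z|^2\big),\qquad
\Xi_1=\frac12\sum_Bt_z\big(|\mathbf q_z-Q_z-Q'_z|^2-|Q_z+Q'_z|^2\big),
\]
with the Euclidean norm on matrices. Integration by parts gives
\[
\psi'(s)=\tfrac14[\Xi_1]_{\rm diag}-\tfrac18[\Xi_1]_{\rm same}
-\tfrac18[\Xi_0]_{\rm ind}.
\]
The brackets are probability averages. One draws $(\tau,G')$ with weight
$Z_{\tau,s}(u)^{1/2}$, and then a pair from the Gibbs measure of
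$Z_{\tau,s}(u)$. In the three terms the second pair is, respectively, equal to
the first, drawn with the same $(\tau,G')$, and drawn independently.

In the last two terms we drop the squares which contain $\mathbf q_z$. In the
first, $|\mathbf q_z-Q_z-Q'_z|^2\le2(1-\bq-|e_z|)^2+C/R$. Moreover
$|Q_z+Q'_z|^2-|Q_z|^2=8\bq|e_z|+4e_z^2$. Therefore
\begin{equation}\label{psi}
\psi(1)\le\psi(0)+\sum_Bt_z\Big(\frac{(1-\bq)^2}4-\frac{|e_z|}2\Big)
+\frac{C|B|}R .
\end{equation}

To bound $\psi(0)$, take $0<\varepsilon<1$ and put
$p_x=\varepsilon\sum_{z\in B^-}\varphi(x-z)v_z$. The indicator of
$\mathcal E_u$ is at most
\[
\exp\Big(\sum_xp_x(\sigma^1_x\sigma^2_x-\bq)
-\varepsilon\sum_{B^-}v_z^2+C|B|R^{-1/2}\Big).
\]
The $p_x$ vanish outside $B^\circ=B(y,n-1)$. At $s=0$ each site $x\in B^\circ$
is decoupled from the rest, and is the one site system above, with
\[
b_0=\sum_z\varphi(x-z)t_z(\bq-c_z),\qquad
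b_\pm=\sum_z\varphi(x-z)t_z\max(\pm e_z,0).
\]
Thus $|b|=\sum_z\varphi(x-z)t_z|v_z|$. By Lemma \ref{site} and Jensen's
inequality,
\begin{equation}\label{fsum}
\sum_{B^\circ}f_x^2\le\theta_0\sum_Bv_z^2+C_0\sum_{B^\circ}\Delta_x,\qquad
\sum_xp_x^2\le\varepsilon^2\sum_{B^-}v_z^2 .
\end{equation}
The other sites contribute a product $\tilde Z^1_\tau\tilde Z^2_\tau$ of one
replica partition functions, and
\[
E'\sum_\tau(\tilde Z^1_\tau\tilde Z^2_\tau)^{1/2}
\le\prod_{i=1,2}\Big(E'\sum_\tau\tilde Z^i_\tau\Big)^{1/2}.
\]
In each factor, $E'$ produces $e^{(b_++b_-)/2}$ per site, where $b_\pm$ is
defined by summing over $z\in B$. The unprimed fields seen by either replica
have the law prescribed by the profile $t1_{B^c}$. Since the sum of $b_++b_-$
over all sites is $\sum_Bt_z|e_z|$, we obtain
\[
\psi(0)\le E\log Z(t1_{B^c})+\frac12\sum_Bt_z|e_z|
+\sum_{B^\circ}\Theta_x(p_x)-\frac\varepsilon2\sum_{B^-}v_z^2+C|B|R^{-1/2}.
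\]
Now use (\ref{taylor}), (\ref{fsum}) and
$2p_xf_x\le p_x^2/\varepsilon+\varepsilon f_x^2$. If $\varepsilon C_0\le4$,
they give
\[
\sum_{B^\circ}\Theta_x(p_x)-\frac\varepsilon2\sum_{B^-}v_z^2
\le-\frac\varepsilon4\Big((1-\varepsilon)\sum_{B^-}v_z^2
-\theta_0\sum_Bv_z^2\Big).
\]
Choose $\varepsilon$ so small that also $\theta=\theta_0/(1-\varepsilon)<1$.
Together with (\ref{psi}), this is (\ref{Xu}) with
$\lambda=\varepsilon(1-\varepsilon)/2$.
\end{proof}

\section{Local replica symmetry}

The sum rule bounds $D_B$ by overlap fluctuations, and Theorem \ref{coupling}
goes in the other direction. In mean field, two such inequalities form a
differential inequality \cite{GT}. Here they involve different boxes, so we
advance in small time steps and enlarge the box at each step. Put
\[
\delta=R^{-1/(10(d+2))}.
\]

\begin{theorem}\label{conc}
There is an even integer $r=r(R)$, with $\log^3R\le r\lesssim1$, such that for
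every state of depth $r$ at $o$, every $y\in B(o,r/2)$, and either choice of
$\tau$,
\[
E\sum_\tau\omega(\tau)\,\Omega^\tau\big(|\xi_{12}(y)|>\delta\big)
\le e^{-\sqrt R}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=3^{-d}\lambda(1-\theta)/2$. We first show by induction that,
for $0\le k\le\lceil\beta^2/\varepsilon\rceil$, there is $n_k\lesssim1$ such
that
\begin{equation}\label{mean}
\med{S_1(y)}\lesssim NR^{-1/5}
\end{equation}
in every state of depth $n_k$ at $y$ whose profile is at most $k\varepsilon$ on
$B(y,n_k)$. For $k=0$ take $n_0=3$. The products $\sigma^1_x\sigma^2_x$,
$x\in B(y,2)$, are then independent under $\med\cdot$ with mean $\bq$, and
$\med{S_1}\le C$.

Assume the claim for $k$. Choose an even $n\ge n_k$, with $n\lesssim1$ and
$3^d\theta^{n/2}\le1/4$. Let $M_j$ be the supremum of $\med{S_n(y)}$ over all
$y$ and all states of depth $jn$ at $y$ with profile at most
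$(k+1)\varepsilon$. Consider such a state of depth $(j+2)n$, where
$1\le j\le C\log R$. The box $B(y,3n)$ is covered by $3^d$ boxes $B(y',n)$ with
$y'\in B(y,2n)$. Hence $\med{S_{3n}}\le3^dM_j$, for this profile and for every
smaller one.

Let $t'$ equal $\min(t,k\varepsilon)$ on $B(y,3n)$, and $t$ elsewhere. Let
$B=B(y,m)$ with $m\le2n$. By monotonicity of $\Psi$,
\[
D_B(t)\le D_B(t')+\Psi(t')-\Psi(t)\le D_B(t')+\frac\varepsilon4\,3^dM_j .
\]
The induction hypothesis applies at every point of $B$, to all profiles below
$t'$. So (\ref{sumrule}) gives $D_B(t')\lesssim NR^{-1/5}$. Apply (\ref{qc})
with empty $\tau$, and then Jensen's inequality. We find
\[
\med{S_{m-2}}\le\theta\med{S_m}+\frac{1-\theta}4M_j+\eta,\qquad
\eta\lesssim NR^{-1/5}.
\]
Iteration over $m=n+2,n+4,\dots,2n$ yields
$M_{j+2}\le\frac12M_j+\eta/(1-\theta)$. Since $M_1\lesssim N$, the claim for
$k+1$ follows with $n_{k+1}=(2\lceil\log_2R\rceil+1)n$.

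The last step of the induction gives (\ref{mean}) for all profiles, at some
depth $n_*\lesssim1$. Set $r=2(n_*+\lceil\log^3R\rceil)$. For $y\in B(o,r/2)$
and $3\le n\le\log^2R$, call $X_n$ the logarithm in (\ref{qc}). By
(\ref{sumrule}), (\ref{mean}) and (\ref{qc}), $EX_n\lesssim NR^{-1/5}$.

If $|\xi_{12}(y)|>\delta$, the Lipschitz property gives
$S_1\ge c\delta^{d+2}N=cNR^{-1/10}$. As $S_n\le Cn^dN$, the sequence
$S_1,S_3,\dots$ cannot grow geometrically up to $n=\log^2R$. For some $n$ in
the above range we thus have $S_{n-2}\ge\frac12(1+\theta)S_n$, and then
$S_{n-2}-\theta S_n\ge cNR^{-1/10}$. A probability is at most its square root,
so
\[
\sum_\tau\omega(\tau)\,\Omega^\tau\big(|\xi_{12}(y)|>\delta\big)
\le\sum_n\exp\big(X_n-c_1NR^{-1/10}\big).
\]
By Gaussian concentration, $X_n>\frac12c_1NR^{-1/10}$ has probability at most
$\exp(-cNR^{-1/5}r^{-d})$. Since $N\ge R$, the theorem follows.
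\end{proof}

From now on $r$ is the integer given by this theorem.

\section{Overlap fluctuations with a thermalized boundary}

Two replicas with a common boundary have the same local overlap as two
independent ones, up to $\delta$. We need much more precision. The two systems
satisfy the same cavity equations, and we show that these equations determine
the local fluctuations to all orders.

\begin{theorem}\label{forget}
For every $K$ the following holds when $R$ is large enough. Let $\omega$ be a
state of depth $r$ at $o$, and let $\tau$ be the configuration outside
$B(o,r-1)$. If $f=\sigma_x$ or $f=\sigma_x\sigma_y$, with $x,y\in B(o,1)$, then
\[
E\sum_\tau\omega(\tau)\big(\omega^\tau(f)-\omega(f)\big)^2\le R^{-K}.
\]
\end{theorem}

\begin{proof}
Use two infinite families of replicas. Under $\med\cdot^*$ we draw the
disorder, then $\tau$ from $\omega$, and then, independently, the replicas of
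the first family from $\omega^\tau$ and those of the second from $\omega$. The
same construction with empty $\tau$ gives $\med\cdot$. Put
$\D(\cdot)=\med\cdot^*-\med\cdot$. The quantity to be bounded is
$\D(f(\sigma^1)f(\sigma^2))$, with the labels $1,2$ in the first family.

\medskip\noindent\emph{The cavity derivative.}
Inside $B(o,r-1)$, the couplings produced by (\ref{U}) are independent with
variances
\[
w_{xy}=\sum_zt_z\varphi(x-z)\varphi(y-z),
\]
and the random field at $x$ has variance $\bq(\beta^2-\sum_yw_{xy})$. The
matrix $w$ is symmetric, has range $2R$, and its spectrum on $\ell^2$ lies in
$[0,\beta^2]$. Fix $x\in B(o,r/2-1)$, and write $\epsilon_a=\sigma_x^a$ and
\[
\zeta_{ab}=\sum_yw_{xy}(\sigma^a_y\sigma^b_y-\bq)
=\sum_zt_z\varphi(x-z)\xi_{ab}(z).
\]
Multiply the random terms containing $\sigma_x$ by $\sqrt s$, and add
$\sqrt{1-s}\,\beta\sqrt{\bq}\,\gamma\sigma_x$. This defines $\med\cdot^*_s$,
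$\med\cdot_s$ and $\D_s$. At $s=0$, in both systems, the $\epsilon_a$ are
independent of all other spins. Given $Y$, they are independent with mean
$\tanh Y$.

A signed sum over labels is convenient. Suppose that $u(a)$ takes constant
values $u_1,u_2$ on the two families outside a finite set $I$, which contains
$k_1$ and $k_2$ of their labels. Put
\[
\Sm_au(a)=\sum_{a\in I}u(a)+(1-k_1)u_1+(-1-k_2)u_2 .
\]
This does not depend on $I$. It is the ordinary sum when $u$ has finite
support, and $\Sm_a1=0$. Let $P$ be a function of the replicas in $I$. Then
$\med P^*_s$ contains the normalization $Z_\tau^{1-k_1}Z^{-1-k_2}$, where
$Z_\tau=Z\omega(\tau)$. The $s$ derivative of the covariance of the Hamiltonian
is $\epsilon_a\epsilon_b\zeta_{ab}-w_{xx}$. Integration by parts therefore
gives
\begin{equation}\label{cav}
\frac d{ds}\med P^*_s=\frac12\Sm_a\Sm_b1_{a\ne b}\,
\med{P\,\epsilon_a\epsilon_b\zeta_{ab}}^*_s .
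\end{equation}
The diagonal terms and the constant $w_{xx}$ have cancelled because $\Sm_a1=0$.
The same formula holds for $\med\cdot_s$, hence for $\D_s$. As $\zeta_{ab}$ is
bounded, it also shows that $\med{|P|}^*_s\le C_I\med{|P|}^*$ and
$\med{|P|}_s\le C_I\med{|P|}$, with $C_I$ depending on $|I|$.

\medskip\noindent\emph{The induction.}
A \emph{monomial of degree $n$} is a product of $n$ factors $\xi_{ab}(z)$,
$a\ne b$, and of some spins $\sigma^a_y$. It is located in a box if all the
points $z,y$ belong to the box. Let $m=\lceil\log^2R\rceil$. We prove, for each
fixed $j\ge0$, that
\begin{equation}\label{Hj}
|\D(P)|\lesssim\delta^{\deg P+j}
\quad\text{for all monomials $P$ located in }B(o,r/2-10jm).
\end{equation}
Here the constants, and the lower bound on $R$, may depend on $j$ and on the
number of factors of $P$. The theorem is the case of degree zero with $j$
large. The case $j=0$ follows from Theorem \ref{conc}.

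Assume (\ref{Hj}) for $j$. Say that a function has \emph{order $n$} if it is a
combination $\sum c_iP_i$ of monomials covered by (\ref{Hj}), with boundedly
many factors each, and $\sum|c_i|\delta^{\deg P_i}\lesssim\delta^n$. Take a
cavity site $x\in B(o,r/2-10jm-1)$. Each derivative (\ref{cav}) raises the
order by one. For $P$ of order $n$, expand $\D_s(P)$ at $s=1$, with the $j$th
derivative as remainder. We bound the Taylor coefficients by (\ref{Hj}), and
the remainder by Theorem \ref{conc} and the comparison following (\ref{cav}).
This gives $|\D_s(P)|\lesssim\delta^{n+j}$ for all $s$. Applied to the
derivatives, this bound shows that
\begin{equation}\label{exp}
|\D(P)-\D_0(P)|\lesssim\delta^{n+j+1},\qquad
|\D(P)-\D_0(P)-\dot\D_0(P)|\lesssim\delta^{n+j+2},
\end{equation}
where the dot is the derivative in $s$.

Now let $P$ be a monomial located in $B(o,r/2-10(j+1)m)$. Suppose first that it
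has degree zero, and let $P'$ be $P$ with its spins at one site $x$ deleted.
Then $\D_0(P)=c\,\D_0(P')$ with $|c|\le1$. By (\ref{exp}),
$|\D(P)-c\,\D(P')|\lesssim\delta^{j+1}$. Deleting the sites one at a time, we
reach $\D(1)=0$. This proves the case of degree zero.

For the other degrees, let $\deg P=n\ge0$ and let $z$ lie in the same box. We
must show that $|\D(\xi_{ab}(z)P)|\lesssim\delta^{n+j+2}$. Put
\[
V_{ab}(x)=\D\big((\sigma_x^a\sigma_x^b-\bq)P\big)\quad(a\ne b),\qquad V_{aa}=0 .
\]
Take $x\in B(z,7m)$, not a site of the spin factors of $P$. Let $P^-$ and
$\zeta^-_{ab}$ be obtained by omitting the term of the site $x$ from every
$\xi$. Since $1/N\le\delta^4$, the differences $P-P^-$ and
$\zeta_{ab}-\zeta^-_{ab}$ have orders $n+3$ and $4$. Apply the second estimate
in (\ref{exp}) to $(\epsilon_a\epsilon_b-\bq)P^-$. Its $\D_0$ vanishes. In its
$\dot\D_0$, replace $\zeta$ by $\zeta^-$ and factor out the $\epsilon$'s. Then
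return to $\D$, $\zeta$ and $P$ by the first estimate in (\ref{exp}). The
result is
\begin{equation}\label{lin}
\Big|V_{ab}(x)-\sum_yw_{xy}(\mathcal MV)_{ab}(y)\Big|\lesssim\delta^{n+j+2},
\end{equation}
where, for $a\ne b$,
\[
(\mathcal MV)_{ab}=\frac12\Sm_c\Sm_e
\med{(\epsilon_a\epsilon_b-\bq)\epsilon_c\epsilon_e}_0V_{ce}.
\]
At the boundedly many excluded sites, the left side of (\ref{lin}) is
$\lesssim\delta^{n+j}$ by (\ref{Hj}). Its $\ell^2$ norm on $B(z,7m)$ is
therefore $\lesssim\sqrt N\delta^{n+j+2}$.

\medskip\noindent\emph{Solution of the linear system.}
Let $\hat q=E\tanh^4Y$, $V_a=\Sm_bV_{ab}$ and $V_\bullet=\frac12\Sm_aV_a$, with
the same notation for $\mathcal MV$, whose diagonal is set to zero. The
coefficient of $V_{ce}$ is $1-\bq^2$, $\bq-\bq^2$ or $\hat q-\bq^2$, according
as $\{c,e\}$ shares two, one or no labels with $\{a,b\}$. Using $\Sm_a1=0$, we
obtain
\begin{align*}
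(\mathcal MV)_{ab}&=\kappa_1V_{ab}+(\bq-\hat q)(V_a+V_b)
+(\hat q-\bq^2)V_\bullet,\\
(\mathcal MV)_a&=\kappa_2V_a+(2\bq+\bq^2-3\hat q)V_\bullet,\\
(\mathcal MV)_\bullet&=\kappa_2V_\bullet,
\end{align*}
where $\kappa_1=1-2\bq+\hat q=\alpha\beta^{-2}$ and
$\kappa_2=\kappa_1-2(\bq-\hat q)\in[-1,\kappa_1]$.

For $\kappa=\kappa_1$ or $\kappa_2$, the spectrum of $T=1-\kappa w$ lies in
$[1-\alpha,1+\beta^2]$. With $T'=1-T/(1+\beta^2)$ we have
\[
1=T'^m+\frac1{1+\beta^2}\sum_{i<m}T'^i\,T,\qquad \|T'\|\le e^{-c}.
\]
As $T'$ has range $2R$, every bounded function $V$ satisfies
\[
\|V\|_{\ell^2(B(z,\rho))}\le C\|TV\|_{\ell^2(B(z,\rho+2m))}
+e^{-cm}\|V\|_{\ell^2(B(z,\rho+2m))}.
\]
For our functions, the last term is smaller than any power of $1/R$. Apply this
successively to $V_\bullet$, $V_a$ and $V_{ab}$. We get
$\|V_{ab}\|_{\ell^2(B(z,1))}\lesssim\sqrt N\delta^{n+j+2}$. Finally
$\D(\xi_{ab}(z)P)=\sum_x\varphi(x-z)V_{ab}(x)$ and
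$\|\varphi\|_2\le\sqrt{A/N}$. The induction is complete.
\end{proof}

Call a nonnegative function of the disorder \emph{negligible} if its mean is
$O(R^{-K})$ for every $K$, uniformly in all choices involved. Square roots of
negligible variables are negligible, and so are sums of $R^C$ of them.

To \emph{switch off} $z$ means to replace $t_z$ by $0$. We can do it
continuously, by writing $t_z=\beta^2\cos^2\vartheta$ and increasing
$\vartheta$ to $\pi/2$. If $\tau$ is the configuration outside a box containing
$B(z,1)$, then
\begin{equation}\label{switch}
\partial_\vartheta\omega(\tau)
=\omega(\tau)\big(\omega^\tau(\partial_\vartheta U_z)
-\omega(\partial_\vartheta U_z)\big).
\end{equation}
Here $\partial_\vartheta U_z$ is a combination of at most $CN^2$ of the
functions in Theorem \ref{forget}, with Gaussian coefficients of bounded
variance. By the Schwarz inequality we conclude:
\begin{itemize}
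\item[(a)] In a state of depth $r$ at $z$, switching off $z$ changes the
marginal outside $B(z,r-1)$ by a negligible amount in total variation.
\end{itemize}

If we switch off the whole shell $B(o,n+1)\setminus B(o,n-1)$, the spins in
$B(o,n)$ no longer interact with the others. Call their law $\mu_{o,n}$. It is
a state of depth $n-1$ at $o$, and depends only on the $g^z$ with
$z\in B(o,n+1)$. Switching off the points of the shell one at a time, we get
from (a):
\begin{itemize}
\item[(b)] If $r\le n\le R^C$ and $\omega$ is a state of depth $n+r+1$ at $o$,
then $\|\omega-\mu_{o,n}\|_{B(o,n-r)}$ is negligible.
\end{itemize}

\section{Arbitrary boundary conditions}

So far the weight $W$ has been independent of the disorder in the box. We now
allow the boundary condition to depend on all the disorder. For a given
profile, let $\Gamma(z,n)$ be the largest total variation distance on $B(z,1)$
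between two Gibbs measures in $B(z,n-1)$ with different boundary conditions. It
depends only on the $g^{z'}$ with $z'\in B(z,n)$, and is nonincreasing in $n$.
We use the scales
\[
\ell=R^{d+1},\qquad M=(7\ell R)^d,\qquad \ell_1=32\ell M,\qquad L_0=2R\ell_1 .
\]

\begin{theorem}\label{box}
The random variable $\Gamma(z,L_0)$ is negligible.
\end{theorem}

\begin{proof}
Take $z=0$ and write $\mu_n=\mu_{0,n}$. Let $\nu$ be the Gibbs measure in
$B(0,L_0-1)$ with any boundary condition. All negligible variables below are
the same for every $\nu$. Let $H_n$ be the relative entropy $H(\nu|\mu_n)$ of
the marginals on $B(0,n-r)$. We show that $H_n$ contracts as $n$ decreases.

We have $\sup_\sigma|U_z|\le C|g^z|$ for every value of $t_z$, and $g^z$ has at
most $CN^2$ components. So, outside an event of negligible probability, all
these suprema are at most $\ell/2$ for $z\in B(0,L_0)$. The estimates on $H_n$
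are made on the complementary event. Fix integers $L_0/2\le m\le L_0$ and
$m-\ell_1\le n\le m-\ell_1/2$.

\medskip\noindent\emph{Entropy is bounded by defects.}
Divide the shell $B(0,n+1)\setminus B(0,n-1)$ into residue classes modulo
$(2r+3)R$, and list its points $z_1,\dots,z_I$ class by class. Let $\nu_i$ be
$\nu$ with $z_1,\dots,z_i$ switched off, and let $u_i$ be the change of
$U_{z_i}$ at step $i$. Let $P_i$ be the Markov kernel which resamples the spins
in $B_i=B(z_i,r-1)$ from their conditional Gibbs distribution after step $i$.
Let $P_i^*$ do the same with the distribution before step $i$. The function
$\pi_i=P_i^*e^{u_i}$ depends only on the spins in $B(z_i,r+1)\setminus B_i$,
and $|\log\pi_i|\le\ell$. Outside $B_i$, the density of $\nu_i$ with respect to
$\nu_{i-1}$ is $\pi_i/\nu_{i-1}(\pi_i)$. Consequently
\begin{equation}\label{bal}
\nu_{i-1}(\sigma)\,\pi_i(\sigma)\,P_i(\sigma,\sigma')
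=\nu_{i-1}(\pi_i)\,\nu_i(\sigma')\,P_i^*(\sigma',\sigma).
\end{equation}

Consider paths $(\sigma^{(0)},\dots,\sigma^{(I)})$. Under the law $\mathbb F$,
we draw $\sigma^{(0)}$ from $\nu$ and apply $P_1,\dots,P_I$. Under the law
$\mathbb B$, we draw $\sigma^{(I)}$ from $\nu_I$ and apply
$P_I^*,\dots,P_1^*$. By (\ref{bal}), $d\mathbb B/d\mathbb F$ is a constant
times $e^{\mathcal W}$, where $\mathcal W=\sum_i\log\pi_i(\sigma^{(i)})$.
Condition both laws on the restriction $\eta$ of $\sigma^{(I)}$ to the exterior
of $B(0,n)$. The constants cancel in the symmetrized entropy, so that
\begin{equation}\label{sym}
H(\mathbb F_\eta|\mathbb B_\eta)
\le H(\mathbb F_\eta|\mathbb B_\eta)+H(\mathbb B_\eta|\mathbb F_\eta)
=\mathbb B_\eta(\mathcal W)-\mathbb F_\eta(\mathcal W).
\end{equation}
Under $\mathbb B_\eta$ the restriction of $\sigma^{(I)}$ to $B(0,n)$ has law
$\mu_n$, whatever $\eta$ is. The spins in $B(0,n-r)$ are never resampled. By
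monotonicity and convexity of entropy, $H_n$ is at most the average of
(\ref{sym}) over $\eta$ drawn from $\mathbb F$.

This average comes from the following experiment. Run the forward chain from
$\sigma^{(0)}$. Replace the spins of $\sigma^{(I)}$ in $B(0,n)$ by an
independent sample of $\mu_n$, and call the result $\tilde\sigma^{(I)}$. Then
run the backward chain to obtain $\tilde\sigma^{(I-1)},\dots$ Define the defect
at $z_i$ by
\[
\phi_{z_i}(\sigma)=\mathbb E\Big[\min\big(1,
|\log\pi_i(\sigma^{(i)})-\log\pi_i(\tilde\sigma^{(i)})|\big)
\Bigm|\sigma^{(0)}=\sigma\Big],
\]
where $\mathbb E$ refers to the experiment at fixed disorder. These functions
do not depend on $\nu$, and we have proved that
\begin{equation}\label{HD}
H_n\le2\ell\sum_{i=1}^I\nu(\phi_{z_i}).
\end{equation}

\medskip\noindent\emph{Defects are rare under $\mu_m$.}
Start the experiment from $\mu_m$. Let $\mu^{(i)}$ be $\mu_m$ with
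$z_1,\dots,z_i$ switched off. By (a), the distance $d_i$ between $\mu^{(i-1)}$
and $\mu^{(i)}$ outside $B_i$ is negligible. The kernel $P_i$ maps
$\mu^{(i-1)}$ to within $d_i$ of $\mu^{(i)}$, and $P_i^*$ maps $\mu^{(i)}$ to
within $d_i$ of $\mu^{(i-1)}$. The replacement step preserves $\mu^{(I)}$.
Hence the laws of $\sigma^{(i)}$ and $\tilde\sigma^{(i)}$ are within
$2\sum_jd_j$ of $\mu^{(i)}$. With $c_i=\mu^{(i-1)}(\pi_i)$ we also have
\[
\mu^{(i)}\big(\min(1,|\log(\pi_i/c_i)|)\big)
\le2\mu^{(i)}\big(|1-c_i/\pi_i|\big)=4d_i .
\]
By the triangle inequality, $\mu_m(\phi_{z_i})$ is negligible.

\medskip\noindent\emph{Defects are local.}
The updates of one residue class involve disjoint boxes $B(z_i,r+1)$. During
these updates, dependence spreads by at most $2rR$. There are at most
$((2r+3)R)^d$ classes, each used twice, and
$r+1+4r((2r+3)R)^d\le\ell$. So $\phi_z$ depends only on the spins in
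$B(z,\ell)$, on the $g^{z'}$ with $z'\in B(z,\ell)$, and on the marginal of
$\mu_n$ on $B(z,\ell)\cap B(0,n)$.

This marginal is also a marginal of $\mu^{(I)}$. By (b), it is within a
negligible distance of that of $\mu_{z,2\ell}$, formed with the profile of
$\mu^{(I)}$. Substituting the latter defines a function $\phi'_z$ with values
in $[0,1]$, such that $\sup_\sigma|\phi_z-\phi'_z|$ is negligible. It depends
only on the spins in $B(z,\ell)$ and on the $g^{z'}$ with $z'\in B(z,3\ell)$.

\medskip\noindent\emph{Defects are bounded by entropy.}
Perform this construction for the $\ell_1/4$ radii
$n=m-\ell_1,m-\ell_1+2,\dots,m-\ell_1/2-2$. Their shells are disjoint. Divide
their union into at most $M$ residue classes modulo $7\ell R$, and let
$y_1,y_2,\dots$ be the points of one class. The boxes $B(y_k,3\ell)$ are
disjoint and lie in $B(0,m-r)$. The entropy inequality gives
\begin{equation}\label{ent}
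(\log2)\sum_k\nu(\phi'_{y_k})
\le H_m+\log\mu_m\Big(\prod_k(1+\phi'_{y_k})\Big)
\le H_m+\sum_k\rho_k(\phi'_{y_k}).
\end{equation}
In the last step we have telescoped the logarithm, $\rho_k$ being the
probability measure proportional to $\mu_m\prod_{j<k}(1+\phi'_{y_j})$.

The product over $j<k$ involves neither the spins nor the disorder of
$B(y_k,3\ell)$. Thus both $\rho_k$ and $\mu_m$ are states of depth $3\ell$ at
$y_k$, with the same profile there. This is the reason for allowing arbitrary
weights $W$. By (b), $\|\rho_k-\mu_m\|_{B(y_k,\ell)}$ is negligible, and so is
$\rho_k(\phi'_{y_k})$.

Sum (\ref{ent}) over the classes and use (\ref{HD}). The sum of $H_n$ over the
$\ell_1/4$ radii is at most $4\ell MH_m$ plus a negligible variable. Hence, for
some $n\in[m-\ell_1,m-\ell_1/2]$,
\begin{equation}\label{half}
H_n\le\tfrac12H_m+\chi .
\end{equation}
After summing over $m$, we can use the same negligible $\chi$ for all $m$. The
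choice of $n$ may therefore depend on the disorder and on $\nu$.

On $B(0,L_0-r)$, both $\nu$ and $\mu_{L_0}$ are mixtures of Gibbs measures
which differ only by their boundary conditions. So
$H_{L_0}\le2\ell|B(0,L_0)|\le R^C$. Apply (\ref{half}) $R$ times, starting from
$m=L_0$. We reach $n\in[L_0/2,L_0-\ell_1/2]$ with $H_n\le2^{-R}R^C+2\chi$. By
Pinsker's inequality,
\[
\|\nu-\mu_{L_0}\|_{B(0,1)}\le(2^{-R}R^C+2\chi)^{1/2}
+\sum_{n=L_0/2}^{L_0-\ell_1/2}\|\mu_n-\mu_{L_0}\|_{B(0,1)} .
\]
The right side does not depend on $\nu$, and is negligible by (b).
\end{proof}

\section{The infinite volume limit}

Theorem \ref{box} concerns a single scale. Because it holds for every profile,
it propagates to all larger scales.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\varepsilon(n)$ be the supremum of $E\Gamma(z,n)$ over all $z$ and all
profiles, and let $n\ge L_0$. Take a Gibbs measure $\nu$ in $B(0,4n-1)$ with
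any boundary condition. Switch off, one after another, the points $z$ of the
shell $B(0,2n+3)\setminus B(0,2n+1)$. The boxes $B(z,n)$ lie in $B(0,4n-1)$ and
are disjoint from $B(0,n+1)$. Use (\ref{switch}), with $\tau$ the configuration
outside $B(z,n-1)$. It gives
\begin{equation}\label{G}
\|\nu-\mu_{0,2n+2}\|_{B(0,n+1)}\le
G_n:=\sum_z\int\sup_\sigma|\partial_\vartheta U_z|\;\Gamma(z,n)\,d\vartheta,
\end{equation}
where $\Gamma$ is evaluated at the current profile. The variable $G_n$ does not
depend on $\nu$. The shell has at most $Cn^{d-1}N$ points, and the supremum has
$L^4$ norm at most $CN$. H\"older's inequality gives
$EG_n\le n^{3d}\varepsilon(n)^{3/4}$.

By (\ref{G}), any two such measures $\nu$ are within $2G_n$ of each other on
$B(0,n+1)$. Conditioning on the spins outside $B(0,n-1)$, we obtain
$\Gamma(0,4n)\le2G_n\Gamma(0,n)$. The two factors depend on disjoint sets of
Gaussian variables, so
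\[
\varepsilon(4n)\le2n^{3d}\varepsilon(n)^{7/4}.
\]
For large $R$, the numbers $x_k=(4^kL_0)^{8d}\varepsilon(4^kL_0)$ thus satisfy
$x_{k+1}\le x_k^{7/4}$. Since $L_0\le R^C$, Theorem \ref{box} allows us to
choose $R_0$ so that $x_0\le e^{-1}$. Then $x_k\le\exp(-(7/4)^k)$.

We now fix $R\ge R_0$, and let constants depend on it. As $\varepsilon$ is
nonincreasing and $7/4>4^{2/5}$, both $\varepsilon(n)$ and $EG_n$ are at most
$C\exp(-cn^{2/5})$. Take $t\equiv\beta^2$ and $n=\lceil L/R\rceil$. For large
$L$ we have $\Lambda_L\subset B(0,n+1)$ and $B(0,4n-1)\subset\Lambda_{5L}$.
Hence (\ref{G}) implies (\ref{mix}).

Gibbs states exist by compactness. The distance on $\Lambda_L$ between any two
of them is at most the supremum in (\ref{mix}), which tends to zero almost
surely. This proves uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
Constants may again depend on $R$. Put
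$f_x=\sigma^1_x\sigma^2_x-\sigma^3_x\sigma^4_x$, so that $\Omega(f_x)=0$. Let
$X\subset\Lambda_L$ have at least two points, and let $\rho_x$ be the distance
from $x\in X$ to the rest of $X$. Around each $x$ with $\rho_x\ge20R$ take the
cube of radius $5\lfloor\rho_x/20\rfloor$, and condition all four replicas on
the exterior of these cubes. The cubes become independent. The conditional mean
of $f_x$ is bounded by four times a translate of the supremum in (\ref{mix}).
These suprema depend on disjoint sets of couplings. Hence
\[
E\Big|\Omega\Big(\prod_{x\in X}f_x\Big)\Big|\le\prod_{x\in X}k(\rho_x),\qquad
k(\rho)=Ce^{-c\rho^{1/3}}.
\]
Join each point of $X$ to a nearest other point. Every component has $p\ge2$
points. It contains a spanning tree such that its factor above is at most $C$
times the product of $k(|x-y|)$ over the edges of the tree. The sum of these
weights over all $p$ point sets and all trees is at most
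$|\Lambda_L|C^pp^{p-2}/p!$. For small $|u|$ we have
$e^{uf_x}\le e^{Cu^2}(1+uf_x)$. Expanding the product over $x$, we get
\[
E\,\Omega\big(e^{u\sum_xf_x}\big)
\le\exp\Big(Cu^2|\Lambda_L|+|\Lambda_L|\sum_{p\ge2}(C|u|)^p\Big)
\le e^{C'u^2|\Lambda_L|}.
\]
Since $|f_x|\le2$, the final bound extends to all real $u$ with a larger
constant. By Jensen's inequality in the replicas $3,4$, it also holds with
$\sum_xf_x$ replaced by $|\Lambda_L|(q_L-\Omega(q_L))$. A Gaussian integration
over $u$ then gives, for small $\lambda_c>0$,
\[
E\,\Omega\big(\exp2\lambda_c|\Lambda_L|(q_L-\Omega(q_L))^2\big)\le2 .
\]
The unique Gibbs state is translation covariant. By the ergodic theorem,
$\Omega(q_L)\to q_{EA}$ in mean square. The first assertion follows from
\[
(q_L-q_{EA})^2\le2(q_L-\Omega(q_L))^2+2(\Omega(q_L)-q_{EA})^2 .
\]
Finally, $\omega$ is a limit of finite volume measures with a fixed boundary
condition, and these are states of depth $r$ at $0$. Theorem \ref{conc} gives
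$|q_{EA}-\bq|\le\delta+2e^{-\sqrt R}$.
\end{proof}

\section{Outlook and conclusions}

For the kernels considered here, every compact part of the open stable region
in a nonzero field is a region of uniqueness once the range is large enough.
Thus any coexistence of Gibbs states in a field must, in the limit of large
range, be confined to the closed unstable side of the Almeida-Thouless line.

The line is the natural limit of the method. Inserted in the sum rule, the
estimate (\ref{mean}) forces the free energy to approach its replica symmetric
value as $R\to\infty$, and this fails for $\alpha>1$ \cite{FT,To}. We prove
nothing about the Gibbs states on or beyond the line. Their number there should
depend on the dimension, since for $d=1$ the state is always unique.

Three questions seem more accessible. We have not estimated how $R_0$ grows as
$\alpha$ approaches one. We expect the decay in (\ref{mix}) to be exponential.
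Finally, the convolution structure of the variances is what gives a sign to the
local sum rule, and it would be of interest to remove it.

\end{document}
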